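# A Color Threshold for Distributed Coloring on Scale-Free Random Graphs with Exponent at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heydari, Taheri and Kavousi used the small degeneracy of scale-free networks to compute a maximal independent set (MIS) in sublogarithmic time, and proposed coloring as a next problem. We determine how few colors allow sublogarithmic time. Our model is the Norros–Reittu graph with power-law exponent $\beta\ge3$ and a large constant density parameter $c$. Put $D=c\frac{\beta-1}{\beta-2}$ and $A=\frac c2\big(\frac{\beta-1}{\beta-2}\big)^2$. For $\beta>3$ these are, to first order in $c$, the degeneracy and the arboricity. Let $q$ be a constant number of colors. If $q\le A/\ln c$, then with high probability no coloring exists. If $(1+\varepsilon)A/\ln c\le q\le(1-\varepsilon)D/\ln c$, then coloring takes $\Theta(\log n)$ rounds in the LOCAL model. If $q\ge(1+\varepsilon)D/\ln c$, then it takes $\Theta(\log\log n)$ rounds. Thus sublogarithmic time costs a factor $2(\beta-2)/(\beta-1)$ in the number of colors, and this factor equals one exactly at $\beta=3$. The algorithms succeed with high probability for $\beta>3$. For $\beta=3$ the error is at most $1/c$, and an error bounded away from zero is unavoidable.

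## 1. Introduction

### 1.1. Scale-free networks

A network is called scale-free when its degrees follow a power law with some exponent $\beta$. Two standard ways to generate one are preferential attachment [2] and inhomogeneous random graphs with power-law weights [3, 4]. We use the second, in the form of Norros and Reittu [4]. The cores and the degeneracy of such graphs were studied in [5, 6].

For large constant $d$, the chromatic number of $G(n,d/n)$ is about $d/(2\ln d)$ [7, 8], and the greedy algorithm uses twice as many colors [9]. Frieze, Krivelevich and Smyth [10] found the order of the chromatic number for a wide class of degree sequences. Isaev and Kang [11] found the leading constant for Chung–Lu graphs of edge density at least $n^{-1/4+\varepsilon}$. They suggested that their formula extends to power-law degrees.

### 1.2. Distributed MIS and coloring

Heydari, Taheri and Kavousi [1] removed the vertices of a scale-free network in order of weight, and so bounded its degeneracy and arboricity by $2^{\log^{1/3}n}$ for $\beta\ge3$. They deduced an $O(\log^{2/3}n)$-round MIS algorithm. They also gave an algorithm that treats high-degree vertices first, and they listed $(\Delta+1)$-coloring as future work. In these networks $\Delta$ is polynomial in $n$, far above the chromatic number. We therefore ask how few colors a sublogarithmic algorithm can use.

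Worst-case results do not answer this question. Graphs of bounded arboricity can be colored with a constant number of colors in $O(\log n)$ rounds [13], and this time is necessary even on trees [12]. Pettie and Su [14] use $(1+o(1))\Delta/\ln\Delta$ colors on graphs of girth at least five, but their bound depends on $\Delta$.

The closest work on scale-free networks concerns hyperbolic random graphs with $2<\beta<3$, whose chromatic number is polynomial in $n$. Maus and Ruff [15] gave constant-round coloring algorithms for them. Lakis, Lengler and Pittet [16] color bands of decreasing degree, using $1+\varepsilon$ times the degeneracy in colors and $O((\log\log n)^2)$ rounds with short messages. They suspect that the degeneracy is an obstacle to efficient distributed coloring. Maus, Ruff, Simons and Skretas [17] proved an $\Omega(\log\log n/\log\log\log n)$ bound for MIS in that model by finding small trees in it.

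On homogeneous sparse random graphs of large degree, local algorithms cannot find independent sets of much more than half the maximum size. This was proved by Rahman and Virág [19], following Gamarnik and Sudan [18], and was extended to low-degree polynomials by Wein [20]. It forces a factor two in the number of colors. We show that scale-free networks have a different factor.

### 1.3. Contributions

All results concern the graph of Definition 2.1. The parameters $\beta\ge3$ and $\varepsilon\in(0,1)$ are fixed, and $c\ge c_0(\beta,\varepsilon)$ is a constant. The numbers $A$ and $D$ are those of the abstract.

- For $\beta>3$, every algorithm with at most $(1-\varepsilon)D/\ln c$ colors and at most $\ln n/(40\ln c)$ rounds fails with high probability (w.h.p.). This holds even with known weights and shared randomness. An MIS computed within this time has at most $\frac12+\varepsilon$ times the maximum size, with probability tending to one.
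- For $\beta\ge3$, we give an $O(\log\log n)$-round algorithm with at most $(1+\varepsilon)D/\ln c$ colors. It sends $O(\log n)$-bit messages and does not know the weights. It succeeds w.h.p. for $\beta>3$, and with probability at least $1-1/c$ for $\beta=3$. No constant number of colors allows $o(\log\log n)$ rounds.
- For $\beta>3$, the chromatic number lies between $A/\ln c$ and $(1+\varepsilon)A/\ln c$ w.h.p. This is the formula of [11], now for a power law at constant average degree. The degeneracy and the arboricity are $(1\pm\varepsilon)D$ and $(1\pm\varepsilon)A$ w.h.p.

The two parameters bounded in [1] thus have different roles. The arboricity determines when a coloring exists, and the degeneracy determines when it can be found in sublogarithmic time. The ratio $D/A=2(\beta-2)/(\beta-1)$ is $1$ at $\beta=3$, is $4/3$ at $\beta=4$, and tends to $2$ as $\beta\to\infty$.

Our $\Omega(\log n)$ bound is a weighted version of Wein's interpolation argument [20]. The existence proof combines the second moment of [8] with the concentration step of Frieze [21]. The algorithm uses the high-degree-first order of [1, 16] and the shattering approach of [22]. Its new parts are a rotation of palettes across weight scales and a shattering argument that remains valid at $\beta=3$.

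### 1.4. Structure of the paper

Section 2 fixes the model. Section 3 computes the degeneracy, the arboricity and the chromatic number. Section 4 proves the $\Omega(\log n)$ bound, and Section 5 gives the algorithm. Section 6 supplies the matching bounds and the main theorem. Section 7 lists open questions.

## 2. Preliminaries

We work in the synchronous LOCAL model. Nodes have distinct $O(\log n)$-bit identifiers, fixed before the edges are drawn, and they know $n$, $\beta$ and $c$. In the lower bounds they may also know all weights and share their random bits.

The *$r$-view* of $v$ is the set of edges with an endpoint within distance $r$ of $v$. Once the random bits are fixed, the output of $v$ after $T$ rounds is a function of $v$ and its $T$-view. We take this function to be defined on every graph, using a default output where necessary.

Probabilities refer to both the graph and the algorithm, and w.h.p. means with probability $1-n^{-\Omega(1)}$. Throughout, $c$ is sufficiently large in terms of the other fixed parameters, and then $n\to\infty$. Constants in asymptotic notation may depend on all of these parameters, including $c$.

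**Definition 2.1.** (Scale-free network) Let $\beta\ge3$ and $\gamma=1/(\beta-1)\le\frac12$. Put
$$w_i=(n/i)^\gamma,\qquad x_{ij}=c\,w_iw_j/n .$$
The graph $G$ has vertex set $V=\{1,\dots,n\}$ and contains each edge $ij$ independently with probability $p_{ij}=1-e^{-x_{ij}}$.

The class of models in [1] leaves constant factors free. A sharp threshold requires fixing them, as we have done.

**Definition 2.2.** (Degeneracy and arboricity) Let $e(S)$ be the number of edges inside $S$. The degeneracy $d(G)$ is the largest minimum degree of a subgraph. The arboricity is $a(G)=\max_{|S|\ge2}\lceil e(S)/(|S|-1)\rceil$.

We write
$$D=\frac{c}{1-\gamma},\qquad A=\frac{c}{2(1-\gamma)^2},\qquad W(S)=\sum_{i\in S}w_i .$$
Thus $c\le D\le2c$ and $c/2\le A\le D$. Comparison with an integral gives $W(V)=(1+o(1))n/(1-\gamma)$ and
$$W(S)\le\frac{n}{1-\gamma}\Big(\frac{|S|}n\Big)^{1-\gamma},\qquad \mathbb E\,e(S)\le A|S|\Big(\frac{|S|}n\Big)^{1-2\gamma}.\tag{1}$$
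For every $y>0$ we have
$$|\{i:w_i\ge y\}|\le\frac n{y^2},\qquad \frac cn\sum_{w_i\ge y}w_i\le\frac Dy,\qquad\sum_{w_i\le y}w_i^3\le3ny.\tag{2}$$
The first bound follows from $w_i^2\le n/i$, the second from (1), and the third by integrating the first against $3t^2\,dt$. In particular, every vertex expects at most $D$ heavier neighbors.

Also $\sum_iw_i^2\le n(1+\ln n)$, and $\sum_iw_i^2\le n/(1-2\gamma)$ when $\beta>3$. Hence, for $\beta>3$,
$$\Pr[S\text{ is independent}]=\exp\big(-cW(S)^2/(2n)+O(1)\big).\tag{3}$$

Besides standard concentration inequalities, we use three known results.

**Theorem 2.3** ([12, 13]). *Given an orientation with out-degree at most $k$, a proper coloring with at most $C_0k^2$ colors can be computed deterministically in $O(\log^*n)$ rounds with $O(\log n)$-bit messages. Here $C_0$ is an absolute constant.*

**Theorem 2.4** ([23]). *For every $q$ there is a $b$ such that, for every $g\ge3$, some graph with at most $b^g$ vertices has girth greater than $g$ and chromatic number greater than $q$.*

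**Theorem 2.5** ([21]). *For $\delta>0$ and constant $d\ge d_0(\delta)$, the graph $G(N,d/N)$ has an independent set of size at least $(2-\delta)N\ln d/d$, with probability tending to one.*

## 3. Computing the degeneracy, arboricity and chromatic number

We first show that small sets are sparse. We then identify $D$ and $A$, and finally the chromatic number $\chi(G)$.

**Lemma 3.1.** *Let $\beta>3$ and $0<\zeta<1$. There is a $\zeta'>0$ such that, for all large $c$, w.h.p. every $S$ with $|S|\le c^{-\zeta}n$ satisfies $e(S)\le c^{1-\zeta'}|S|$.*

*Proof.* Put $\lambda=(1-2\gamma)/2$ and $k=\lceil e^2Ac^{-\zeta\lambda}\rceil$. For large $c$ we have $k\lambda\ge2$ and $k\le c^{1-\zeta\lambda/2}$. If $|S|=s\le c^{-\zeta}n$, then (1) gives
$$\Pr[e(S)\ge ks]\le\big(eA(s/n)^{2\lambda}/k\big)^{ks}\le e^{-ks}(s/n)^{2s}.$$
There are at most $(en/s)^s$ such sets, and $\sum_{s=1}^n(e^{1-k}s/n)^s=O(1/n)$. ∎

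The next theorem is a routine calculation, included to interpret the two thresholds.

**Theorem 3.2.** *For $\beta>3$ and large $c$, w.h.p. $d(G)=(1\pm\varepsilon)D$ and $a(G)=(1\pm\varepsilon)A$.*

*Proof.* Here $p_{ij}=(1-o(1))x_{ij}$ uniformly. Let $e(S,S')$ count the adjacent ordered pairs in $S\times S'$. It is a sum of independent variables in $[0,2]$ and has variance at most $8cn$. By Bernstein's inequality, w.h.p. all $4^n$ of these sums are within $c^{2/3}n$ of their means. Put $\rho=c^{-1/12}$. By Lemma 3.1, sets of size at most $\rho n$ satisfy both upper bounds.

A larger set has $e(S)\le(A+c^{3/4})|S|$ by (1). Also $e(V)\ge(A-c^{2/3}-o(1))n$. This gives the arboricity.

Let $|S|>\rho n$, and let $S_0$ consist of its $\lceil\rho^2n\rceil$ lightest vertices. Each $i\in S_0$ has $w_i^2\le2/\rho$. It therefore expects at most $D$ heavier and at most $3c\rho$ lighter neighbors in $S$. The bound on $e(S_0,S)$ gives a vertex of degree at most $D+3c^{11/12}+c^{5/6}$ in $G[S]$.

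Conversely, suppose that $d(G)<(1-\varepsilon)D$. Remove vertices of minimum degree until the removed set $S$ has size $\lceil\rho n\rceil$. Then $e(S,V\setminus S)<(1-\varepsilon)D|S|$. By (1), its mean is at least $(1-\sqrt\rho-o(1))D|S|$. The difference exceeds $c^{2/3}n$, a contradiction. ∎

**Theorem 3.3.** *For $\beta\ge3$ and large $c$, w.h.p. $\chi(G)>A/\ln c$. If $\beta>3$, then also $\chi(G)\le(1+\varepsilon)A/\ln c$ w.h.p.*

*Proof.* By the Cauchy–Schwarz inequality, the expected number of proper $q$-colorings is at most
$$q^n\exp\Big(-\frac c{2n}\Big(\frac{W(V)^2}q-\sum_iw_i^2\Big)\Big)=\exp\big(n(\ln q-A/q+o(1))\big).$$
This is exponentially small when $q\le A/\ln c$.

For the upper bound, put $q=\lceil(1+\varepsilon/2)A/\ln c\rceil$, $m=\lceil c\rceil$ and $\alpha=\varepsilon/20$. Let $L$ be the largest multiple of $q$ not exceeding $n/m$. For $1\le t<m$, choose a block of $L$ vertices in $(tn/m,(t+1)n/m]$. The blocks miss at most $2n/c$ vertices. Raise all weights in block $t$ to $u_t=(m/t)^\gamma$, which can only add edges.

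Call a coloring of the blocks *equitable* if every color occurs $L/q$ times in every block. All equitable colorings are equally likely to be proper. Let $Z$ count the proper ones.

For equitable $\sigma$ and $\tau$, consider the vertices of block $t$ with $\sigma$-color $a$. Let $r^t_{ab}$ be the fraction of them with $\tau$-color $b$. For $r\in[0,1]^{m-1}$ and $z\in[0,1]$, define
$$\bar r=\frac1m\sum_tr^t,\qquad\psi(r)=\frac{1-\gamma}m\sum_tu_tr^t,\qquad\varphi(z)=z\ln(qz)-z+\frac1q\ge0 .$$
Since $u_t\le x^{-\gamma}$ on $((t-1)/m,t/m]$, we have $\psi(r)\le(1-\gamma)\int_0^{\bar r}x^{-\gamma}dx=\bar r^{\,1-\gamma}$. Hence
$$\psi(r)^2\le\bar r\le1.\tag{4}$$

Divide the probability that both colorings are proper by the product of the two individual probabilities. The result is $\exp(\sum x_{ij})$, with the sum over pairs that are monochromatic in both. This is at most $\exp\big(Anq^{-2}\sum_{a,b}\psi(r_{ab})^2\big)$.

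By Stirling's formula, two uniformly random equitable colorings have a given overlap with probability at most $n^{O(1)}\exp\big(-\frac n{mq}\sum_{t,a,b}\varphi(r^t_{ab})\big)$. There are $n^{O(1)}$ overlaps, so
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le n^{O(1)}\max\ \exp\Big(\frac nq\sum_{a,b}\Big[\frac Aq\psi(r_{ab})^2-\frac1m\sum_t\varphi(r_{ab}^t)\Big]\Big),\tag{5}$$
where the maximum is over all overlaps.

Write $r=r_{ab}$ as $r_++r_-$, where $r_+$ keeps the entries that are at least $c^{-\alpha}$. For such an entry $z$ and large $c$, we have $\varphi(z)\ge(1-2\alpha)z\ln c$. By (4) and the linearity of $\psi$,
$$\psi(r)^2\le(1+\alpha)\psi(r_+)^2+(1+\tfrac1\alpha)\psi(r_-)^2\le(1+\alpha)\bar r_++(1+\tfrac1\alpha)c^{-\alpha}\psi(r).$$
Moreover $(1+\alpha)A/q\le(1-2\alpha)\ln c$. So the bracket in (5) is at most $(1+\frac1\alpha)c^{-\alpha}(\ln c)\psi(r_{ab})$. Since $\sum_b\psi(r_{ab})=\psi(1,\dots,1)\le1$, we obtain
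$$\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\exp(-c^{-\alpha/2}n).$$

Let $X$ be the least number of vertices whose deletion makes $G$ $q$-colorable. We have shown that $\Pr[X\le2n/c]\ge\exp(-c^{-\alpha/2}n)$. Changing the edges at one vertex changes $X$ by at most one. Hence each tail of $X$ at distance $s$ from its mean has probability at most $e^{-2s^2/n}$. It follows that $\mathbb EX\le2n/c+c^{-\alpha/4}n$, and then that $X\le c^{-\alpha/5}n$ w.h.p.

By Lemma 3.1, the deleted set has degeneracy at most $2c^{1-\zeta'}$. It needs at most $2c^{1-\zeta'}+1$ further colors, which proves the theorem for large $c$. ∎

## 4. A lower bound of $\Omega(\log n)$ rounds

In this section $\beta>3$ and $\Phi=n\ln c/c$. We bound the *weight* of a color class that can be computed quickly. A bound on its size would give only $c/\ln c$ colors, while the bound on its weight gives $W(V)/\Phi\sim D/\ln c$.

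An *$r$-local rule* assigns to each graph $F$ on $V$ an independent set $I(F)$, so that the membership of $v$ depends only on $v$ and its $r$-view. Fix such a rule with $r\le\ln n/(40\ln c)+1$.

Put $J=\lceil32/\varepsilon^2\rceil$. Let $G_0,\dots,G_J$ be independent copies of $G$, and let $G^*$ be their union. The definition of a view gives the following property.

($\ast$) If two subgraphs of $G^*$ differ only on pairs that meet a set $B$, then their sets $I$ differ only within distance $r+1$ of $B$ in $G^*$.

**Lemma 4.1.** *With probability $1-o(1)$, every ball of radius $r+1$ in $G^*$ has weight at most $n^{0.6}$. Moreover, $\operatorname{Var}W(I(G))=O(n^{1.1})$, uniformly in the rule.*

*Proof.* Let $Z=\sum w_uw_v$, summed over ordered pairs at distance at most $2r+2$ in $G^*$. Put $\nu=(J+1)c/(1-2\gamma)\le c^2$. The expected number of $u$–$v$ paths of length $j\ge1$ is at most $(J+1)x_{uv}\nu^{j-1}$. Therefore
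$$\mathbb EZ\le\sum_iw_i^2\sum_{j=0}^{2r+2}\nu^j=O(nc^{4r})=O(n^{1.1}).$$
A ball of weight above $n^{0.6}$ forces $Z>n^{1.2}$. Markov's inequality gives the first claim.

Let $f_v$ be the indicator of $v\in I$. Explore the ball $B$ of radius $r$ around $u$ in $G_0$, revealing exactly the pairs that meet $B$. This determines $f_u(G_0)$. Let $G'$ agree with $G_1$ on the revealed pairs and with $G_0$ elsewhere. Given the exploration, $G'$ has the law of $G$. By ($\ast$),
$$\operatorname{Cov}(f_u,f_v)=\mathbb E\big[f_u(G_0)\big(f_v(G_0)-f_v(G')\big)\big]\le\Pr[\operatorname{dist}_{G^*}(u,v)\le2r+1].$$
So the variance is at most $\mathbb EZ$. ∎

**Theorem 4.2.** *Let $\beta>3$ and let $c$ be large. Uniformly over $r$-local rules with $r\le\ln n/(40\ln c)+1$,*
$$\Pr\big[W(I(G))>(1+\varepsilon)\Phi\big]=O(n^{-0.9}).$$

*Proof.* We show that $\mathbb EW(I(G))<(1+\varepsilon)\Phi$ for all large $n$, uniformly in the rule. The theorem follows by applying this with $\varepsilon/2$ and using Chebyshev's inequality. So suppose that the mean is at least $(1+\varepsilon)\Phi$.

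Split $V$ into $O(n^{0.7})$ blocks of size at most $n^{0.3}$. Pass from $G_{j-1}$ to $G_j$ one block at a time, replacing the pairs whose smaller endpoint lies in that block. This gives a sequence of $O(n^{0.7})$ graphs from $G_0$ to $G_J$, each with the law of $G$. The histories of distinct pairs are independent. With probability $1-o(1)$, the following three statements hold.

1. Every graph in the sequence has $W(I)\ge(1+\varepsilon)\Phi-n^{0.95}$. By Lemma 4.1, each graph violates this with probability $O(n^{-0.8})$.
2. Consecutive sets $I$ have a symmetric difference of weight at most $n^{0.9}$. This follows from ($\ast$) and Lemma 4.1.
3. $W(I(G_0))\le3\Phi$. Otherwise some independent set has weight at least $3\Phi$ and size at most $3\Phi+1$. There are at most $c^{3\Phi+1}$ candidates, and by (3) each is independent with probability $O(c^{-4.5\Phi})$.

Here and below we use that, for $\varepsilon\Phi/4\le s\le n$, there are at most $(en/s)^s\le c^s$ sets of size at most $s$.

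Put $s_0=\varepsilon\Phi/4$, select $G_0$, and let $U_0=I(G_0)$. For $j=1,\dots,J$, move forward from the last selected graph, and select the first graph with $W(I\setminus U_{j-1})\ge s_0$. For that graph, put
$$P_j=I\setminus U_{j-1},\qquad Q_j=I\cap U_{j-1},\qquad U_j=U_{j-1}\cup P_j .$$
At the previously selected graph, $I\setminus U_{j-1}$ is empty. Statements 1–3 therefore give
$$s_0\le W(P_j)\le s_0+n^{0.9},\qquad W(Q_j)\ge(1+\varepsilon/2)\Phi,\qquad|U_j|\le(j+3)\Phi.\tag{6}$$

We claim that, with probability $1-o(1)$, selection $j$ occurs no later than $G_j$. By induction, $U_{j-1}$ is determined by $G_0,\dots,G_{j-1}$, and $G_j$ is independent of these graphs. By (3), the probability that a subset of $U_{j-1}$ of weight at least $\Phi$ is independent in $G_j$ is $O(2^{(J+3)\Phi}c^{-\Phi/2})=o(1)$. Outside this event, statement 1 gives $W(I(G_j)\setminus U_{j-1})\ge s_0$. This proves the claim.

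So with probability $1-o(1)$ there are $J$ positions in the sequence and sets $U_0,P_j,Q_j$ with the following properties. They satisfy $|U_0|\le3\Phi$, $P_j\cap U_{j-1}=\emptyset$, $Q_j\subseteq U_{j-1}$ and (6). Moreover, the graph at position $j$ has no edge between $P_j$ and $Q_j$.

The number of choices for the positions and the sets is at most
$$e^{o(n)}\,c^{3\Phi+Js_0}\,2^{J(J+3)\Phi}.$$
A pair between $P_j$ and $Q_j$ lies inside $U_j$ but not inside $U_{j-1}$. Hence different values of $j$ involve different pairs. A fixed choice has the required non-edges with probability
$$\exp\Big(-\frac cn\sum_jW(P_j)W(Q_j)\Big)\le c^{-Js_0(1+\varepsilon/2)}.$$
Since $Js_0\varepsilon/2\ge4\Phi$, the expected number of valid choices is at most $e^{o(n)}(2^{J(J+3)}/c)^\Phi=o(1)$. This is a contradiction. ∎

**Corollary 4.3.** *Let $\beta>3$, let $c$ be large, and let $T\le\ln n/(40\ln c)$.*

*(a) A $T$-round algorithm with $q\le(1-\varepsilon)D/\ln c$ colors produces a proper coloring with probability $O(n^{-0.9})$.*

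*(b) A $T$-round algorithm outputs an independent set of more than $\frac12+\varepsilon$ times the maximum size with probability $o(1)$.*

*Proof.* Fix the random bits. For each color, the vertices that have this color and no neighbor of this color form a $(T+1)$-local rule. Except with probability $O(n^{-0.9})$, these $q$ sets have total weight at most
$$q(1+\varepsilon)\Phi\le(1-\varepsilon^2)\frac n{1-\gamma}<W(V).$$
Then some edge is monochromatic, which proves (a).

For (b), fix a small $\delta>0$. All weights are at least one. So the same argument bounds the size of an independent output by $(1+\delta)\Phi$. Among the lightest $\lfloor\delta n\rfloor$ vertices, all edge probabilities are at most $c/((1-\delta)n)$. By Theorem 2.5, for large $c$ they contain an independent set of size $(2-4\delta)\Phi$ with probability $1-o(1)$. ∎

Part (b) applies to every MIS algorithm with the running times stated in [1].

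## 5. Computing a coloring in $O(\log\log n)$ rounds

Suppose that vertices are colored greedily from heavy to light. A vertex expects at most $D$ earlier neighbors, so on average at least $qe^{-D/q}$ of its $q$ colors remain free. This suggests the threshold $D/\ln c$.

Two difficulties arise. First, at $\beta=3$ the dependencies of the greedy order run through all weight scales. We cut the scales into windows and reuse a palette only in well-separated windows. Second, a small constant fraction of the vertices may fail, including heavy ones. We show that the failed vertices form small sparse components once each of them sets aside four edges.

Put
$$\eta=\frac\varepsilon{20},\quad K=\Big\lceil\frac1\eta\Big\rceil,\quad R=c^{10},\quad M=\lceil c^{40}\rceil,\quad k=\lceil20\log_2c\rceil,\quad q_1=\Big\lceil\frac{(1+\eta)^6D}{2K\ln c}\Big\rceil .$$
We use $2(K+1)$ disjoint palettes of $q_1+\lceil2\sqrt c\rceil$ colors each. In this section, $C$ denotes constants that depend only on $\varepsilon$.

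**Algorithm 1.** Coloring a scale-free network.

1. Each $v$ chooses a *side* $\sigma_v\in\{0,1\}$, an *offset* $b_v\in\{0,\dots,K-1\}$ and a *ticket* in $\{1,\dots,M\}$. All choices are uniform and independent.
2. Let $X_v$ be the number of neighbors of $v$ on the other side. The *estimate* $\hat w_v$ is the least power $(1+\eta)^j$, with integer $j\ge0$, that is at least $2(1+\eta)X_v/D$.
3. Let $t_v$ be the largest integer with $t_v\le\log_R\hat w_v$ and $t_v\equiv b_v\pmod K$. The *cell* of $v$ is $(\sigma_v,t_v)$. Its palette has index $(\sigma_v,\ t_v\bmod(K+1))$.
4. Order each side by decreasing estimate, then by ticket, then by identifier. The words *earlier* and *later* refer to this order within one side. A pair on one side is *tied* if its estimates and tickets agree. It is *long* if its estimates differ by a factor greater than $R$. It is *irregular* if it is tied or long, and *regular* otherwise.
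5. A vertex *fails* if it forms an irregular pair with an earlier neighbor. Otherwise it waits for the earlier neighbors in its cell, and takes the first color of its palette that none of them holds. If there is no such color, it fails.
6. Each failed vertex orients outward the edges to its first four earlier neighbors, or to all of them if there are fewer. Let $H$ be the graph on the failed vertices formed by the same-side edges that remain unoriented.
7. Repeat $\lceil\log_2\log_2(cn)\rceil+1$ times: every vertex of current degree at most $4k$ in $H$ orients its remaining edges outward and leaves. Conflicts are resolved by identifier.
8. Apply Theorem 2.3, with out-degree bound $4k+4$, to the failed vertices of each side. Each side uses its own set of new colors.

The partial coloring of Step 5 is proper. Indeed, two vertices with the same palette and different cells have $|t_u-t_v|\ge K+1$. Since $t_v\le\log_R\hat w_v<t_v+K$, they form a long pair. If they are adjacent, the later one fails.

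Step 5 takes $O(1)$ rounds. A cell has $O(1)$ combinations of estimate and ticket, and no vertex waits for a tied neighbor. Note also that all vertices of a cell have the same side and offset.

For the analysis, the *first stage* consists of the choices of Step 1 and the edges between the sides. Given the first stage, the edges within the sides are still independent, with their original probabilities.

Call $v$ *accurate* if $w_v\le\hat w_v\le(1+\eta)^3w_v$. Put $\xi_v=0$ if $v$ is accurate, and $\xi_v=\hat w_ve^{4w_v}$ otherwise. For a power $y\ge1$ of $1+\eta$, put
$$N_y=n/y^2,\qquad V_y=\{z:w_z\ge y/(1+\eta)^3\}.$$
The set $V_y$ is not random, and $|V_y|\le2N_y$. It contains every accurate vertex with estimate at least $y$. Finally, put $\pi=c^{-2}n^{2\gamma-1}$, and note that $1/n=o(\pi)$.

**Lemma 5.1.** *With probability at least $1-C\pi$, the first stage has the following properties.*

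*(P1) Each side has weight $W(V)/2\pm n^{2/3}$, and $\sum_v\xi_v\le c^{-20}n$.*

*(P2) If $N_y\ge\sqrt c$, then the vertices of $V_y$ with any given side and offset have total weight at most $(1+\eta)^4Dn/(2Kcy)$.*

*(P3) For every $y$, each ticket is held by at most $1+c^{-10}N_y$ vertices of $V_y$.*

*Proof.* By Hoeffding's inequality, the sides are balanced as in (P1) with probability $1-O(1/n)$. Fix such sides. For $j>\sqrt n$ we have $x_{vj}\le cn^{-1/4}$, and the vertices $j\le\sqrt n$ have total weight $o(n)$. Hence $\mathbb EX_v=(1+o(1))Dw_v/2$ uniformly in $v$.

The vertex $v$ is accurate whenever $2X_v/D$ is within a factor $1+\eta$ of $w_v$. By Chernoff's bound, it is inaccurate with probability at most $2e^{-\eta^2cw_v/25}$. Also $\hat w_v\le1+3X_v/D$, so $\mathbb E\hat w_v^4\le Cw_v^4$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\xi_v^2\mid\text{sides}]\le Cw_v^2\exp(8w_v-\eta^2cw_v/50)\le c^{-50}.\tag{7}$$
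The variables $\xi_v$ on one side are independent. Chebyshev's inequality gives (P1) with probability $1-O(1/n)$.

For (P2), the mean is at most $(1+\eta)^3Dn/(2Kcy)$ by (2). So the permitted excess is at least $\eta n/(2Ky)$. Moreover $\sum_{z\in V_y}w_z^2\le n(1+\ln2N_y)$. By Hoeffding's inequality, (P2) fails for a given $y$ with probability at most
$$2K\exp\Big(-\frac{\eta^2N_y}{2K^2(1+\ln2N_y)}\Big)\le N_y^{-5}\le\frac{c^{-2}}{N_y}.$$

For (P3), put $j=\lfloor c^{-10}N_y\rfloor+1$, so that $N_y\le c^{10}j$. The probability that $j+1$ vertices of $V_y$ share a ticket is at most
$$2N_y\Big(\frac{2eN_y}{jM}\Big)^j\le\frac{2c^{20}j^2(2ec^{-30})^j}{N_y}\le\frac{c^{-2}}{N_y}.$$

The set $V_y$ is empty for $y>2w_1$. Over the remaining $y$, the geometric sum of $c^{-2}/N_y$ is at most $C\pi$. ∎

In the next two lemmas, we fix a first stage with these properties. Define
$$(\theta_u,\delta_u)=\begin{cases}(1,\ c^{-4})&u\text{ accurate},\\(w_u,\ 1)&\text{otherwise},\end{cases}\qquad x'_{uz}=\begin{cases}2x_{uz}&uz\text{ regular},\\c^4x_{uz}&uz\text{ irregular}.\end{cases}$$
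Then $w_u\le\theta_u\hat w_u$ for every $u$. For every real $y>0$,
$$\sum_{z:\,\hat w_z\ge y}x_{uz}\le\frac{3cw_u}y .\tag{8}$$
Indeed, accurate vertices contribute at most $(1+\eta)^3Dw_u/y$ by (2). The others contribute at most $c^{-19}w_u/y$ by (P1). We also have
$$\sum_{z\text{ accurate and tied with }u}x_{uz}\le2c^{-9}\theta_u.\tag{9}$$
To see this, let $y=\hat w_u$. Each term is at most $c\theta_u/N_y$. If $u$ is accurate, then $u\in V_y$, and (P3) leaves at most $c^{-10}N_y$ terms. Otherwise there may be one more term, which is at most $cw_u/\sqrt n\le c^{-9}\theta_u$.

For a set $S$ of vertices earlier than $u$, let $\mathcal E(u,S)$ be the following event: $u$ fails, every vertex of $S$ is adjacent to $u$, and none of them is among the first four earlier neighbors of $u$.

**Lemma 5.2.** *Given any outcome of the edges among the vertices earlier than $u$,*
$$\Pr[\mathcal E(u,S)]\le\delta_u\prod_{z\in S}x'_{uz}.$$
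*For any $v\in S$, the bound remains valid after multiplication by $(3cw_u/\hat w_v)^2$.*

*Proof.* The given edges determine the colors of all earlier vertices. Condition also on $u$ being adjacent to all of $S$, which has probability at most $\prod_{z\in S}x_{uz}$.

Let $f$ be the conditional probability that $u$ fails. Let $h$ be the conditional probability that $S$ avoids its first four earlier neighbors. If $v\in S$, the latter event needs four neighbors outside $S$ that precede $v$. So $h\le(3cw_u/\hat w_v)^4$ by (8). Since $\min(f,h)\le\sqrt{fh}$, both claims follow from
$$\sqrt f\le\delta_u\prod_{z\in S}x'_{uz}/x_{uz}.$$
This is trivial if $u$ is inaccurate or forms an irregular pair with a vertex of $S$. In the remaining case we prove that $f\le2^{|S|}c^{-8}$.

By (8), (9) and (P1), the probability that $u$ has an irregular earlier neighbor is at most $3c^{-9}+2c^{-9}+c^{-19}\le6c^{-9}$.

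Now let $y=\hat w_u$, and choose $q_1$ colors from the palette of $u$. If $N_y<\sqrt c$, choose colors held by no accurate earlier vertex. This is possible because $|V_y|<2\sqrt c$. For a chosen color $j$, let $\lambda_j=\sum x_{uz}$, summed over the earlier vertices in the cell of $u$ that hold $j$. By (P1) and (P2),
$$\sum_j\lambda_j\le(1+\eta)^4\frac D{2K}+c^{-19}\le\frac{q_1\ln c}{1+\eta}.$$

Let $Z$ count the chosen colors that are held by no earlier neighbor in the cell outside $S$. It is a sum of independent indicators. By convexity,
$$\mathbb EZ\ge\sum_je^{-\lambda_j}\ge q_1c^{-1/(1+\eta)}\ge c^{\eta/2}.$$
If $u$ has no free color, then $Z\le|S|$. This has probability at most $2^{|S|}\,\mathbb E2^{-Z}\le2^{|S|}\exp(-c^{\eta/2}/2)$. Adding the two bounds gives $f\le2^{|S|}c^{-8}$. ∎

**Lemma 5.3.** *Put $g_u=4\delta_ue^{\theta_u}$. The probability that $u$ lies in a component of $H$ with at least $s$ vertices is at most $g_u4^{-s}$.*

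*Proof.* For distinct $u,z$ on one side, put
$$a_{uz}=\begin{cases}x'_{uz}&z\text{ earlier than }u,\\x'_{uz}\,(3cw_z/\hat w_u)^2&z\text{ later than }u.\end{cases}$$
Let $\mathcal T$ be a rooted tree on that side, and let $S_v$ be the set of earlier tree neighbors of $v$. If $\mathcal T\subseteq H$, then $\mathcal E(v,S_v)$ holds for all $v\in\mathcal T$.

Expose the vertices in order and apply Lemma 5.2. At a vertex whose parent is earlier, use the second bound with that parent. This gives
$$\Pr[\mathcal T\subseteq H]\le\omega(\mathcal T):=\prod_{v\in\mathcal T}\Big(\delta_v\prod_{z\text{ child of }v}a_{vz}\Big).$$

Let $F_h(u)$ be the sum of $4^{|\mathcal T|}\omega(\mathcal T)$ over the trees with root $u$ and height at most $h$, where $|\mathcal T|$ counts vertices. It suffices to show that $F_h(u)\le g_u$ for all $h$. We have $F_0(u)=4\delta_u$ and
$$F_{h+1}(u)\le4\delta_u\prod_z\big(1+a_{uz}F_h(z)\big).$$
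So the claim follows by induction from
$$\sum_za_{uz}g_z\le\theta_u.\tag{10}$$

We check (10) in four cases. For accurate $z$, the product $x'_{uz}g_z$ is at most $22c^{-4}x_{uz}$ on regular pairs and at most $11x_{uz}$ on irregular pairs. For inaccurate $z$, it is at most $4c^4e^{w_z}x_{uz}$.

- *$z$ accurate and earlier.* By (8) and (9), the regular, long and tied pairs contribute at most $66c^{-3}\theta_u$, $33c^{-9}\theta_u$ and $22c^{-9}\theta_u$, respectively.
- *$z$ accurate and later.* Here $w_z\le\hat w_u$, and $w_z\le\hat w_u/R$ if the pair is long. By (2),
$$\sum_{w_z\le y}x_{uz}(3cw_z/\hat w_u)^2\le27c^3\theta_u\,y/\hat w_u .$$
So the regular and long pairs contribute at most $594c^{-1}\theta_u$ and $297c^{-7}\theta_u$. By (9), the tied pairs contribute at most $198c^{-7}\theta_u$.
- *$z$ inaccurate and earlier.* Here $w_u\le\theta_u\hat w_z$. The contribution is at most $4c^5\theta_u\sum_z\xi_z/n\le4c^{-15}\theta_u$.
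- *$z$ inaccurate and later.* Here $w_z^3e^{w_z}\le\xi_z$. The contribution is at most $36c^7\theta_u\sum_z\xi_z/n\le36c^{-13}\theta_u$.

For large $c$ the total is at most $\theta_u$. ∎

**Lemma 5.4.** *With probability at least $1-C\pi$, every component of $H$ has fewer than $\log_2(cn)$ vertices, and $d(H)<k$.*

*Proof.* Put $m_i=n/w_i^2$. Then $m_1=n^{1-2\gamma}$ and $\max(i,m_1)\le m_i\le n$. For $L\ge1$,
$$\sum_{i:\,m_i\ge L}m_i^{-2}\le\sum_i\max(i,L)^{-2}\le3/L.\tag{11}$$
We have $g_i\le1+4\xi_i$. By (7), the mean of $g_i$ given balanced sides is at most $2$. Apply Lemma 5.3 with $s=\log_2(cm_i)$ and sum over $i$. Outside the exceptional event of Lemma 5.1 and a further event of probability at most $\sum_i2(cm_i)^{-2}\le6\pi$, the component of each $i$ has fewer than $\log_2(cm_i)$ vertices. This gives the first claim.

Suppose now that $H$ also has a connected subgraph with $s$ vertices and minimum degree at least $k$. Then $s>k$, and each of its vertices has $m_i\ge L:=\max(2^s/c,\,m_1)\ge c$.

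Since $p_{ij}\le\sqrt{c/m_i}\sqrt{c/m_j}$ and all degrees are at least four, the expected number of such subgraphs of $G$ is at most
$$2^{s^2/2}\Big(\sum_{m_i\ge L}\frac{c^2}{m_i^2}\Big)^s\le\Big(\frac{3c^22^{s/2}}L\Big)^s\le\big(3c^{-2}m_1^{-1/4}\big)^s.$$
The last step uses $L\ge(2^s/c)^{3/4}m_1^{1/4}$ and $2^{s/4}\ge c^5$. The sum over $s>k$ is at most $\pi$. ∎

**Theorem 5.5.** *Let $\beta\ge3$ and let $c$ be large. Algorithm 1 runs in $O(\log\log n)$ rounds with $O(\log n)$-bit messages. With probability at least $1-n^{2\gamma-1}/c$, it properly colors $G$ with at most $(1+\varepsilon)D/\ln c$ colors.*

*Proof.* Only Steps 7 and 8 take more than $O(1)$ rounds. For large $c$ we have $C\pi\le n^{2\gamma-1}/c$, so assume the conclusion of Lemma 5.4.

Every subgraph of $H$ has average degree below $2k$. Each iteration of Step 7 therefore removes at least half of what remains of each component, and Step 7 orients all of $H$. Every failed vertex then has out-degree at most $4k+4$, so Step 8 succeeds. The number of colors is at most
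$$2(K+1)\big(q_1+\lceil2\sqrt c\rceil\big)+2C_0(4k+4)^2\le(1+\eta)^7\frac D{\ln c}+C\sqrt c\le(1+\varepsilon)\frac D{\ln c}.\qquad∎$$

**Note 1.** At $\beta=3$ the error cannot tend to zero with $n$. There $p_{ij}=1-e^{-c/\sqrt{ij}}$, so the vertices $1,\dots,q+1$ form a clique with a positive probability that does not depend on $n$.

## 6. The time complexity of $q$-coloring

Two standard arguments give the matching bounds. The second uses Linial's high-girth argument [12] and, as in [17], small trees inside the random graph.

**Lemma 6.1.** *For $\beta\ge3$ and large $c$, w.h.p. every component of $G$ has diameter at most $6\ln n$.*

*Proof.* All edge probabilities are at least $c/(2n)$. Run a breadth-first search from $v$, exploring one vertex per step. While at most $n/2$ vertices have been discovered, the numbers of new vertices dominate independent $\operatorname{Bin}(\lfloor n/2\rfloor,c/(2n))$ variables. For large $c$, the first $t$ of these sum to less than $2t$ with probability at most $e^{-3t}$.

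Take a union bound over $v$ and $t\ge\ln n$. W.h.p., increasing the radius of any ball with at least $\ln n$ vertices by one either doubles its size or takes it above $n/2$. So in a component with at least $\ln n$ vertices, every ball of radius $\lfloor3\ln n\rfloor$ has more than $n/2$ vertices. Any two such balls meet. ∎

**Lemma 6.2.** *For fixed $\beta\ge3$, $c$ and $q$, there is a $\kappa>0$ such that every $q$-coloring algorithm with $T\le\kappa\ln\ln n$ rounds fails w.h.p.*

*Proof.* Fix the random bits. For small $\kappa$, Theorem 2.4 gives a graph $F$ with at most $\sqrt{\ln n}$ vertices, girth above $2T+3$, and $\chi(F)>q$. Map $F$ injectively into $\{i:i>n/2\}$ and run the algorithm on the image, with all other vertices isolated. Some edge is monochromatic. Hence one edge $e$ of $F$ is monochromatic for at least a $1/\ln n$ fraction of the injections.

The $T$-views of the ends of $e$ together form a tree, with $s\le\sqrt{\ln n}$ vertices. Whether $e$ is monochromatic depends only on the injection restricted to this tree. So there are at least $(n/3)^s/(s!\ln n)$ trees on vertices above $n/2$ such that the algorithm fails whenever one of them is a component of $G$.

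Let $X$ count those that are components. Each is one with probability at least $(c/2n)^{s-1}e^{-2Ds}$, so $\mathbb EX\ge n^{1-o(1)}$. Two distinct intersecting trees cannot both be components. For disjoint trees, the joint probability exceeds the product by a factor of at most $e^{2cs^2/n}$. Chebyshev's inequality gives $\Pr[X=0]\le1/\mathbb EX+O(s^2/n)=n^{-1+o(1)}$. ∎

These results combine into the main theorem.

**Theorem 6.3.** *Fix $\beta\ge3$, $\varepsilon\in(0,1)$, a constant $c\ge c_0(\beta,\varepsilon)$ and a constant $q$. Let $G$ be the graph of Definition 2.1.*

1. *If $q\le A/\ln c$, then w.h.p. $G$ has no proper $q$-coloring.*
2. *If $(1+\varepsilon)A/\ln c\le q\le(1-\varepsilon)D/\ln c$, then $q$-coloring takes $\Theta(\log n)$ rounds. This range is empty for $\beta=3$.*
3. *If $q\ge(1+\varepsilon)D/\ln c$, then $q$-coloring takes $\Theta(\log\log n)$ rounds.*

*The upper bounds hold w.h.p. for $\beta>3$, and with probability at least $1-1/c$ for $\beta=3$. Algorithms faster than the lower bounds fail w.h.p.*

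*Proof.*

- Case 1 is the first part of Theorem 3.3.
- In Case 2 we have $A<D$, so $\beta>3$. By Theorem 3.3, a coloring exists w.h.p. By Lemma 6.1, each node can learn its component in $O(\log n)$ rounds and follow the lexicographically first proper coloring of it. The lower bound is Corollary 4.3(a).
- Case 3 follows from Theorem 5.5 and Lemma 6.2. ∎

## 7. Conclusion and future works

We considered Norros–Reittu graphs with $\beta\ge3$ and large constant $c$. On these graphs, the sublogarithmic time obtained for MIS in [1] extends to coloring down to about $D/\ln c$ colors, and no further. For $\beta>3$, the time complexity jumps there from $\Theta(\log\log n)$ to $\Theta(\log n)$. For $\beta=3$, the fast algorithm reaches the chromatic number up to a factor $1+\varepsilon$, with probability at least $1-1/c-o(1)$.

Our thresholds are sharp only to first order in $c$. We do not know whether an intermediate time complexity occurs inside the window $(1\pm\varepsilon)D/\ln c$. It would also be of interest to find the corresponding distributed threshold for preferential attachment graphs, and to decide whether a centralized polynomial-time algorithm can enter the range of Case 2.
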